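\documentclass[12pt]{amsart}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}

\title[A Short Proof of Conjugate Phase Retrieval]{A Short Proof of Conjugate Phase Retrieval in Paley-Wiener Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Lai, Littmann and Weber that the magnitudes of structured convolutions, sampled on the real line, determine a signal in $PW_{\pi}$ up to a phase factor and conjugation. The original argument depends on McDonald's theorem on entire functions of equal modulus, and through it on Hadamard factorization. Ours needs only the identity theorem and Fourier series. The same argument gives the companion theorems on phase retrieval and on sampling with derivatives. We also show that the density hypothesis must be placed on the differences of the shifts, as the original proof implicitly does, and that density at least one is then necessary and sufficient.
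\end{abstract}
\maketitle

\section{Introduction}

How much of a signal $f$ is determined by linear measurements whose phases have been lost? A constant factor of modulus one can never be detected. When the measurements are real combinations of values of $f$ on the real line, the passage from $f$ to $\overline{f}$ cannot be detected either. Conjugate phase retrieval asks for measurements that leave no further ambiguity.

We first fix notation. For $\gamma>0$, the Paley-Wiener space $PW_{\gamma}$ is the space of entire functions
\[
f(z)=\frac{1}{2\pi}\int_{-\gamma}^{\gamma}\hat f(\xi)e^{iz\xi}\,d\xi,
\]
where $\hat f\in L^2(\mathbb{R})$ vanishes outside $[-\gamma,\gamma]$. It is invariant under real translations, under differentiation, and under $f\mapsto f^{\sharp}$, where $f^{\sharp}(z)=\overline{f(\bar z)}$. Write $f\sim g$ when $f$ is a unimodular constant multiple of $g$ or of $g^{\sharp}$. A sampling scheme \emph{does conjugate phase retrieval} if any two signals $f,g$ with the same samples satisfy $f\sim g$. It \emph{does phase retrieval} if they always satisfy $f=\lambda g$ with $|\lambda|=1$.

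The main theorem of Lai, Littmann and Weber \cite[Theorem 3]{LLW} turns vectors that do conjugate phase retrieval in $\mathbb{C}^K$ into a scheme that does so in $PW_{\pi}$, by applying them to $K$ translates $f(\cdot+b_0),\dots,f(\cdot+b_{K-1})$ of the signal. This note has two aims:
\begin{enumerate}
\item[(a)] to prove that theorem from first principles (Theorem \ref{Th:conv});
\item[(b)] to show that the proof covers every choice of real shifts $b_k$ for which the conclusion is true (Proposition \ref{P:sharp}).
\end{enumerate}
The second aim is needed because the proof in \cite{LLW} tacitly takes $b_0=0$, and the statement printed there fails without such a normalization (Example \ref{Ex:normal}). All references to \cite{LLW} are to the arXiv version of October 2019.

Phaseless sampling of bandlimited signals was studied by Thakur \cite{Tha} in the real case and by Pohl, Yang and Boche \cite{PYB} in the complex case. Conjugate phase retrieval in $\mathbb{C}^K$ is due to Evans and Lai \cite{EL}. The proof in \cite{LLW} rests on the work of McDonald \cite{McD}, who used Hadamard factorization to describe the entire functions of finite order with given $|f|$ and $|f(\cdot+b)-f|$ on $\mathbb{R}$. Jaming, Kellay and Perez \cite{JKP} extended this description to a strip by inner-outer factorization. Cheng, Wu and Xian \cite[Section 3]{CWX} treat particular configurations of shifts, either by quoting McDonald's theorem or by gluing triangles under a non-collinearity condition on the signal. We know of no earlier proof for general vectors and shifts other than that of \cite{LLW}.

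We keep from \cite{LLW} the passage from the samples to the whole line and the idea of a periodic quotient, which goes back to \cite{McD}. The simplification is to make the choice between $g$ and $g^{\sharp}$ at the outset, for all the shifts together, by the pigeonhole principle. Periodicity is then immediate, and McDonald's theorem is neither quoted nor reproved along the way. Using analyticity to make a pointwise alternative global is a familiar device: see \cite[Theorem 4.1]{JKP} and \cite{Gro}. Lemma 3 of \cite{LLW} uses analyticity in a similar way to compare $g$ with $g^{\sharp}$. Ending with the sampling theorem on a shifted lattice is also standard; compare \cite{AW}.

\section{Conjugate Phase Retrieval}

We work in $PW_{\pi}$, since other bandwidths reduce to this one by a dilation. The main theorem is proved in Subsection \ref{ssec:conv}, using only the textbook facts of Subsection \ref{ssec:elem}. Subsection \ref{ssec:sharp} contains its converse, and Subsection \ref{ssec:deriv} treats derivatives.

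\subsection{Elementary Results} \label{ssec:elem}

We use the identity theorem in the following form: two meromorphic functions on $\mathbb{C}$ that agree at uncountably many points are equal. We also need two facts about Fourier integrals.

\begin{lemma} \label{L:fourier}
Let $f\in PW_{\pi}$.
\begin{enumerate}
\item The function $ff^{\sharp}$, which equals $|f|^2$ on $\mathbb{R}$, belongs to $PW_{2\pi}$.
\item If $f$ vanishes on $a+h\mathbb{Z}$, where $a\in\mathbb{R}$ and $0<h\le 1$, then $f=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The Fourier transform of $ff^{\sharp}$ is a convolution of two $L^2$ functions supported in $[-\pi,\pi]$, so it is bounded and supported in $[-2\pi,2\pi]$.

(2) Up to a constant factor, the numbers $f(a-nh)$ are the Fourier coefficients of $e^{ia\xi}\hat f(\xi)$ on the interval $[-\pi/h,\pi/h]$, which contains $[-\pi,\pi]$.
\end{proof}

A sequence $\{t_n\}\subset\mathbb{R}$ is a \emph{set of uniqueness} for $PW_{2\pi}$ if no nonzero element of $PW_{2\pi}$ vanishes on it. The sets of sampling used in \cite{LLW} have this property, because they satisfy $A\|f\|^2\le\sum_n|f(t_n)|^2$ on $PW_{2\pi}$ for some $A>0$.

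\subsection{Conjugate Phase Retrieval from Structured Convolutions} \label{ssec:conv}

\begin{definition}
A $K\times M$ matrix $V$ with columns $\vec v_0,\dots,\vec v_{M-1}$ does \emph{conjugate phase retrieval} on $\mathbb{C}^K$ if, whenever $\vec y,\vec w\in\mathbb{C}^K$ satisfy
\[
|\langle \vec y,\vec v_m\rangle|=|\langle \vec w,\vec v_m\rangle| \qquad (m=0,\dots,M-1),
\]
there is a unimodular $\lambda$ with $\vec y=\lambda\vec w$ or $\vec y=\lambda\overline{\vec w}$. It does \emph{phase retrieval} if the first alternative always holds.
\end{definition}

Fix real shifts $b_0,\dots,b_{K-1}$. The \emph{structured convolution} of $\vec v=(v_0,\dots,v_{K-1})$ with $f\in PW_{\pi}$ is
\[
\vec v\ast f(x)=\sum_{k=0}^{K-1}\overline{v_k}\,f(x+b_k)=\big\langle (f(x+b_k))_k,\ \vec v\big\rangle .
\]
It again belongs to $PW_{\pi}$. The sampling scheme under study is
\begin{equation} \label{Eq:scheme}
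f\longmapsto \big(|\vec v_m\ast f(t_n)|\big)_{0\le m<M,\ n\in\mathbb{Z}}.
\end{equation}

Let $G$ be the subgroup of $\mathbb{R}$ generated by the differences $b_k-b_0$. When $b_0=0$, this is the group $\mathbb{Z}(b_0,\dots,b_{K-1})$ generated by the shifts, which is the one appearing in \cite{LLW}. Its Beurling density is
\[
\mathcal{D}(G)=\lim_{r\to\infty}\ \inf_{x\in\mathbb{R}}\frac{\#(G\cap[x,x+r])}{r}.
\]
A subgroup of $\mathbb{R}$ is trivial, a lattice $p\mathbb{Z}$ with $p>0$, or dense, and its density is accordingly $0$, $1/p$, or $\infty$. Thus $\mathcal{D}(G)\ge1$ says exactly that $G$ contains a number $h\in(0,1]$.

The next statement is \cite[Theorem 3]{LLW}, with density equal to one also allowed and with sets of uniqueness in place of sets of sampling.

\begin{theorem} \label{Th:conv}
Suppose that $V$ does conjugate phase retrieval on $\mathbb{C}^K$, that $\mathcal{D}(G)\ge1$, and that $\{t_n\}$ is a set of uniqueness for $PW_{2\pi}$. Then the scheme \eqref{Eq:scheme} does conjugate phase retrieval on $PW_{\pi}$.
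\end{theorem}

\begin{proof}
Let $f,g\in PW_{\pi}$ have the same samples. Each function $|\vec v_m\ast f|^2-|\vec v_m\ast g|^2$ lies in $PW_{2\pi}$ by Lemma \ref{L:fourier}(1) and vanishes on $\{t_n\}$, so it vanishes on $\mathbb{R}$. By the hypothesis on $V$, for each $x\in\mathbb{R}$ there are $u\in\{g,g^{\sharp}\}$ and a unimodular $\lambda_x$ such that
\begin{equation} \label{Eq:local}
f(x+b_k)=\lambda_x\,u(x+b_k)\qquad(k=0,\dots,K-1).
\end{equation}
If $g=0$, this gives $f=0$, so assume $g\neq0$.

One of the two choices of $u$ occurs for uncountably many $x$. Fix that choice, and let $W$ be the meromorphic function $f/u$. After discarding the countably many $x$ at which some $u(x+b_k)$ is zero, we are left with an uncountable set $E\subset\mathbb{R}$ such that
\[
W(x+b_k)=\lambda_x=W(x+b_0)\qquad(x\in E,\ k=0,\dots,K-1).
\]
By the identity theorem, $W(\cdot+b_k)=W(\cdot+b_0)$ for each $k$. Hence $W$ is invariant under translation by $G$, and so has a period $h\in(0,1]$.

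Take any $x\in E$. By periodicity, $W$ is regular and equal to $\lambda_x$ at every point of $x+b_0+h\mathbb{Z}$. The function $f-\lambda_xu=(W-\lambda_x)u$ therefore vanishes on this set. It belongs to $PW_{\pi}$, so $f=\lambda_xu$ by Lemma \ref{L:fourier}(2).
\end{proof}

The version for phase retrieval, \cite[Theorem 4]{LLW}, needs no further lemma.

\begin{theorem} \label{Th:phase}
If, in Theorem \ref{Th:conv}, the matrix $V$ does phase retrieval on $\mathbb{C}^K$, then the scheme \eqref{Eq:scheme} does phase retrieval on $PW_{\pi}$.
\end{theorem}

\begin{proof}
Equation \eqref{Eq:local} now holds with $u=g$ for every $x$, so we may fix $u=g$ in the proof above.
\end{proof}

\begin{example} \label{Ex:two}
Take $K=2$, $b_0=0$, $b_1=b$ with $0<|b|\le1$, and
\begin{equation} \label{Eq:V}
V=\left[\begin{array}{rrr}1&0&-1\\0&1&1\end{array}\right].
\end{equation}
The magnitudes of the measurements of $\vec y\in\mathbb{C}^2$ are the side lengths of the possibly degenerate triangle with vertices $0,y_0,y_1$. They determine it up to a plane isometry fixing $0$, so $V$ does conjugate phase retrieval. If $\{t_n\}$ is a set of uniqueness for $PW_{2\pi}$, the values $|f(t_n)|$ already determine $|f|$ on $\mathbb{R}$, so the samples from the second column are redundant. Theorem \ref{Th:conv} thus shows that $|f(t_n)|$ and $|f(t_n+b)-f(t_n)|$ determine $f$ up to $\sim$. In this way the bandlimited case of McDonald's theorem on differences, in the sampled form of \cite[Theorem 3.2]{CWX}, becomes a consequence of Theorem \ref{Th:conv}.
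\end{example}

\subsection{Necessity of the Density Condition} \label{ssec:sharp}

When $G$ is too sparse, a modulation of the signal goes undetected. The same obstruction is used in another setting in \cite[Remark 2.12]{JR}.

\begin{proposition} \label{P:sharp}
If $\mathcal{D}(G)<1$, then for every matrix $V$ and every real sequence $\{t_n\}$, the scheme \eqref{Eq:scheme} fails to do conjugate phase retrieval on $PW_{\pi}$.
\end{proposition}

\begin{proof}
We have $G\subset p\mathbb{Z}$ for some $p>1$. Let $\hat f$ be the indicator function of $[\pi/p,\pi]$, and put $g(z)=e^{-2\pi iz/p}f(z)$. The Fourier transforms of $g$ and $g^{\sharp}$ are the indicator functions of
\[
[-\pi/p,\ \pi-2\pi/p]\quad\text{and}\quad[2\pi/p-\pi,\ \pi/p].
\]
Both intervals lie in $(-\pi,\pi)$, so $g\in PW_{\pi}$ and $f\not\sim g$. On the other hand, $b_k-b_0\in p\mathbb{Z}$ for every $k$, so
\[
\vec v\ast g(x)=e^{-2\pi i(x+b_0)/p}\;\vec v\ast f(x)
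\]
for all $\vec v\in\mathbb{C}^K$ and $x\in\mathbb{R}$. Hence $f$ and $g$ have the same samples.
\end{proof}

\begin{example} \label{Ex:normal}
Let $V$ be as in \eqref{Eq:V}, with $b_0=\frac12$ and $b_1=\frac52$. The shifts generate $\frac12\mathbb{Z}$, which has density $2$. However, $G=2\mathbb{Z}$, so conjugate phase retrieval fails. The hypothesis of \cite[Theorems 3 and 4]{LLW} must therefore be read with the normalization $b_0=0$, or else imposed on $G$.
\end{example}

\subsection{Conjugate Phase Retrieval from Derivatives} \label{ssec:deriv}

The same choice of $u$ proves \cite[Theorem 5]{LLW}, which is also deduced there from \cite{McD}. For the underlying uniqueness statement on $\mathbb{R}$, a proof without factorization was already given by Jaming and Rathmair \cite[Lemma 2.7]{JR}. The argument below can be viewed as a condensed form of theirs.

\begin{theorem} \label{Th:deriv}
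If $\{t_n\}$ is a set of uniqueness for $PW_{2\pi}$, then the scheme $f\mapsto(|f(t_n)|,|f'(t_n)|)_n$ does conjugate phase retrieval on $PW_{\pi}$.
\end{theorem}

\begin{proof}
Let $f,g\in PW_{\pi}$ have the same samples. By Lemma \ref{L:fourier}(1), $|f|=|g|$ and $|f'|=|g'|$ on $\mathbb{R}$, and we may assume $g\ne0$. At each real $x$ with $g(x)\neq0$, the numbers $f'(x)/f(x)$ and $g'(x)/g(x)$ have the same modulus and the same real part $(\log|g|)'(x)$. They are thus equal or conjugate, which means that $(f/u)'(x)=0$ for some $u\in\{g,g^{\sharp}\}$. One choice of $u$ occurs for uncountably many $x$. For that choice $f/u$ is constant, and the constant is unimodular because $|f|=|u|$ on $\mathbb{R}$.
\end{proof}

\section{Appendix}

\subsection*{Comparison with the Original Proof}

The proof in \cite{LLW} agrees with ours as far as \eqref{Eq:local}. With $b_0=0$, it then takes three steps.
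\begin{enumerate}
\item It retains from \eqref{Eq:local} the identities
\begin{equation} \label{Eq:moduli}
|f|=|g|,\qquad |f(\cdot+b_k)-f|=|g(\cdot+b_k)-g|\quad(1\le k<K)
\end{equation}
on $\mathbb{R}$.
\item It appeals to the proof of McDonald's theorem for a periodic quotient. That proof uses Hadamard factorization to write $f=f_1f_2$ and $g=f_1f_2^{\sharp}$, and then splits the condition on differences into a condition on $f_1$ or one on $f_2$; see the account in \cite[Sections 1 and 4.3]{JKP}.
\item It uses the fact that a set of Beurling density greater than one is a set of uniqueness for $PW_{\pi}$.
\end{enumerate}
In our proof the first step is absent, the second is replaced by one use of the identity theorem, and the third by uniqueness of Fourier coefficients.

Omitting the first step also closes a gap. For each $k$ separately, McDonald's theorem shows that $f/g$ or $f/g^{\sharp}$ has period $b_k$. The argument needs the same quotient for every $k$, and \eqref{Eq:moduli} alone does not provide this.

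\begin{example}
Let $b_0=0$, $b_1=8$ and $b_2=\frac{17}{2}$, so that $G=\frac12\mathbb{Z}$. Take a nonzero $\varphi\in PW_{\pi/2}$ with $\varphi=\varphi^{\sharp}$, and set
\[
P_k(z)=2+e^{2\pi iz/b_k}\quad(k=1,2),\qquad f=\varphi P_1P_2,\qquad g=\varphi P_1^{\sharp}P_2 .
\]
Since $2\pi/b_1+2\pi/b_2<\pi/2$, both $f$ and $g$ lie in $PW_{\pi}$. The quotients $f/g=P_1/P_1^{\sharp}$ and $f/g^{\sharp}=P_2/P_2^{\sharp}$ are unimodular on $\mathbb{R}$ and have periods $b_1$ and $b_2$, respectively. Hence \eqref{Eq:moduli} holds. Neither quotient is constant, so $f\not\sim g$.
\end{example}

This difficulty does not affect the shifts $0,\frac12,1$ used in the experiments of \cite{LLW}, where a single short period suffices. In the proof of Theorem \ref{Th:conv} it never arises, since \eqref{Eq:local} involves the same $u$ for all $k$.

\end{document}
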